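\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}

\title{Norm and Generalization in Most Activation Cones\\
Are Governed by the Logarithm of the Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two-layer ReLU networks with weight decay, almost every activation cone contains a global minimum once the width is exponentially large. We determine how good the best network of almost every cone is at smaller widths $m$, for $n$ Gaussian inputs in dimension $d$ labeled by a single neuron. The answer depends on one explicit effective dimension $D$, which is of order $d$ for $n/d<2$, of order $\sqrt{d\log m}$ at $n=2d$, and of order $\log m$ for $n/d>2$. In most cones, the smallest squared norm of an interpolator exceeds the global minimum by a factor $\sqrt{n/D}$, up to logarithms in both directions. Moreover, the minimizer over the cone needs about $D(d/D)^q$ samples to learn the degree-$q$ component of the teacher. This trade-off is exact: for $n=d^{\kappa}$, $m=\exp(d^{\gamma})$ and a suitable regularization strength, the minimizer converges to the Hermite truncation of the teacher at degree $(\kappa-\gamma)/(1-\gamma)$, whenever this number exceeds $3$ and is not an even integer. Typical cones thus move from the statistical performance of kernel methods to that of the global minimum as $\gamma$ goes from $0$ to $1$.
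\end{abstract}

\section{Introduction}

Weight decay favors networks of small norm, and small norm leads to generalization guarantees that do not depend on the width \citep{neyshabur15,bach17}. These guarantees apply to global minima of a non-convex objective. It is therefore important to know how much of the parameter space contains solutions of comparable quality.

For ReLU networks, the training inputs split the parameter space into finitely many \emph{activation cones}, on each of which training is equivalent to a convex problem \citep{pilanci20,wang22}. \citet{boursier26} proved that almost all cones contain a global minimum of the regularized loss when $m\gtrsim\min(n^d,2^n)$, and that an exponential width is necessary on orthogonal data. Their result concerns exact minimality. They left open what happens with fewer neurons, and suggested that the resulting estimator might still have a nearly minimal norm and generalize well. If the landscape had this property, the exponential width would only be the price of exactness.

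We answer the landscape form of this question, for the simplest structured labels: those of one noiseless neuron. The suggestion on the norm is correct, up to logarithms, when $n/d<2$. With more data, both the norm and the test error of a typical cone are far from optimal, and they improve only with the logarithm of the width.

\paragraph{Contributions.} Section~\ref{sec:setting} introduces the setting and the effective dimension $D$. In Section~\ref{sec:norm}, we show that the smallest squared norm of an interpolator in most cones is $\sqrt{n/D}$ up to logarithms, while the global minimum is of order $1$. This covers all polynomial sample sizes $n\geq d$, including the critical window around $n=2d$. In Section~\ref{sec:gen}, we bound the test error in most cones from below, for all regularization strengths at once. We then identify the function learned under a suitable regularization, which shows that this bound has the exact exponent. This last result also holds for the cone of a Gaussian initialization.

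\section{Related work}

\paragraph{Counting activation cones.} \citet{karhadkar24} introduced the study of the fraction of activation regions with good properties, for the unregularized loss. \citet{boursier26} extended it to weight decay. Neither work estimates the norm or the test error in cones that contain no global minimum.

\paragraph{Approximate norm minimality.} On orthogonal data, \citet{town26} showed that gradient flow from small initialization reaches an interpolator within a constant factor of the minimal norm at mild overparametrization. For Gaussian inputs with $n/d$ fixed, \citet{kim24} showed that polynomially many activation patterns, drawn from Gaussian weights, give an $O(\sqrt{\log n})$ approximation of the regularized problem. \citet{bubeck20} constructed networks of nearly optimal total weight that fit arbitrary labels, with no constraint on the activation patterns.

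\paragraph{Limits of fixed features.} Random features cannot efficiently approximate a single neuron \citep{yehudai19}. With $n=d^{\kappa}$ samples, rotation invariant kernel methods learn at most the polynomial components of degree $\lfloor\kappa\rfloor$ \citep{ghorbani21}. \citet{celentano21} studied $\ell_p$ penalties on random features and found the case $p=1$ to be much harder than $p>1$. In our setting the neurons are free to move in cells that depend on the data, and the width may be exponential.

\paragraph{Random cells of arrangements.} The number of cells is due to Schl\"afli and \citet{cover65}. Their average intrinsic volumes were computed by \citet{klivans11} and \citet{hug16}, and \citet{godland22} studied the resulting phase transition at $n=2d$. This is the origin of our effective dimension. In the opposite direction, we use the reverse Sauer--Shelah inequality of \citet{bollobas95}.

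\section{Setting}\label{sec:setting}

We consider networks $f_\theta(x)=\sum_{i=1}^m a_i\sigma(w_i^\top x)$, where $\sigma(z)=\max(0,z)$ and $\theta=(w_i,a_i)_{i\in[m]}\in\R^{m\times(d+1)}$, and the regularized loss
\[
L_\lambda(\theta)=\frac1n\sum_{k=1}^n(f_\theta(x_k)-y_k)^2+\lambda\|\theta\|^2 .
\]
Let $X\in\R^{n\times d}$ have rows $x_k^\top$, with $n\geq d$. The inputs are in \emph{general position} if any $d$ of them are linearly independent. The hyperplanes $x_k^\perp$ then cut $\R^d$ into $N=2\sum_{i<d}\binom{n-1}{i}$ open \emph{cells} \citep{cover65}. An activation cone $\cC$ is specified by a cell $K_i$ and a sign $s_i$ for each neuron, and its closure is
\[
\bar\cC=\{\theta\mid w_i\in\bar K_i\text{ and }s_ia_i\geq0\text{ for all }i\in[m]\}.
\]
Unless stated otherwise, $\cC$ is uniform among the $(2N)^m$ cones, so the $K_i$ and $s_i$ are independent and uniform given $X$.\footnote{\citet{boursier26} define activations by weak inequalities. This adds at most one pattern per neuron, realized only by $w_i=0$. It concerns a fraction at most $m/N=o(1)$ of the cones.} For $\lambda>0$, a \emph{cone minimizer} $\hat\theta_\lambda$ is any minimizer of $L_\lambda$ over $\bar\cC$. For $\lambda=0$, it is any interpolator of least norm in $\bar\cC$.

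\begin{assumption}\label{ass:data}
The inputs are independent with law $\cN(0,I_d)$. The labels are $y_k=f_\star(x_k)$, where $f_\star(x)=\sigma(v^\top x)$ and $\|v\|=1$.
\end{assumption}

\begin{assumption}\label{ass:size}
We have $d\to\infty$ and $d\leq n\leq d^{O(1)}$. With $\Lambda=\log(en/d)$, the width satisfies $C_0\Lambda\log n\leq\log m\leq c_0d$, for a large enough absolute constant $C_0$ and a small enough one $c_0$.
\end{assumption}

The smallest width allowed is polynomial when $n=O(d)$, and quasi-polynomial in general. We define the \emph{effective dimension}
\begin{equation}\label{eq:D}
D=(2d-n)_++\frac{n\log m}{|n-2d|+\sqrt{n\log m}} .
\end{equation}
It always satisfies $\frac12\log m\leq D\leq3d$.

\subsection{Notations}

An event holds \emph{with high probability} if its probability over the data and the cone tends to $1$. Equivalently, with probability $1-o(1)$ over the data, it holds in all but an $o(1)$ fraction of the cones. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Section~\ref{sec:gen} and its proofs, where they may depend on the fixed degrees and exponents.

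We write $\|\cdot\|$ for Euclidean and operator norms, $\Pi$ for Euclidean projections, and $\sigma_w$ for the function $x\mapsto\sigma(w^\top x)$. The space $L^2$ is taken with respect to $\cN(0,I_d)$, and $\langle f,g\rangle_n=\frac1n\sum_kf(x_k)g(x_k)$ has norm $\|\cdot\|_n$. We expand $\sigma=\sum_{l\geq0}\hat\sigma_lh_l$ in orthonormal Hermite polynomials and set $f_q(x)=\sum_{l\leq q}\hat\sigma_lh_l(v^\top x)$. For $l\geq2$, the coefficient $\hat\sigma_l$ is non-zero exactly when $l$ is even.

\section{Overparametrization and minimal norm in most cones}\label{sec:norm}

The teacher interpolates with $\|\theta\|^2=2$, and every interpolator satisfies $\|\theta\|^2\geq2\|y\|/\|X\|$. With high probability the minimal squared norm is thus of order $1$. Theorem~\ref{thm:norm} compares it with what a typical cone can achieve.

\begin{thm}\label{thm:norm}
Under Assumptions~\ref{ass:data} and~\ref{ass:size}, the following hold with high probability.
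\begin{enumerate}[(i)]
\item Every $\theta\in\bar\cC$ with $L_0(\theta)\leq c/\Lambda^2$ satisfies
$\displaystyle\|\theta\|^2\geq\frac{c}{\Lambda}\sqrt{\frac nD}$.
\item For every $y'\in\R^n$, some $\theta\in\bar\cC$ interpolates the labels $y'$ and satisfies
\[
\|\theta\|^2\leq C\log n\,\Big(\|y'\|_\infty+\|y'\|\sqrt{\Lambda\log(n)/D}\Big).
\]
In particular, the teacher labels are interpolated with $\|\theta\|^2\leq C\log^2(n)\sqrt{n/D}$.
\end{enumerate}
\end{thm}

Up to logarithms, most cones therefore miss the minimal squared norm by the factor $\sqrt{n/D}$. For fixed $\varepsilon>0$, its order is as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
sample size & order of $D$ & order of $\sqrt{n/D}$\\
\midrule
$d\leq n\leq(2-\varepsilon)d$ & $d$ & $1$\\
$|n-2d|\leq\sqrt{d\log m}$ & $\sqrt{d\log m}$ & $(d/\log m)^{1/4}$\\
$2d+\sqrt{d\log m}\leq n\leq3d$ & $d\log(m)/(n-2d)$ & $\sqrt{(n-2d)/\log m}$\\
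$n\geq(2+\varepsilon)d$ & $\log m$ & $\sqrt{n/\log m}$\\
\bottomrule
\end{tabular}
\end{center}

The lower bound loses no logarithm when $n=O(d)$. Hence, for $2d\leq n=O(d)$, even a constant factor approximation requires $m=e^{\Omega(d)}$, while $m=e^{O(d)}$ gives exact minimality \citep{boursier26}. The same holds for the regularized problem with small $\lambda$: its global minimum is at most $2\lambda$, whereas (i) gives
\[
\min_{\bar\cC}L_\lambda\geq c\min\big(\Lambda^{-2},\ \lambda\Lambda^{-1}\sqrt{n/D}\big).
\]

By (ii), arbitrary labels in $\{-1,1\}$ also cost at most $\sqrt{n/D}$ up to logarithms. In most cones, a single noiseless neuron is thus as expensive to fit as the worst bounded labels.

Theorem~\ref{thm:norm} also separates counting cones from sampling them. At $n=3d$ and polynomial width, patterns drawn from Gaussian weights lose a factor $O(\sqrt{\log n})$ \citep{kim24}, while uniform patterns lose at least $c\sqrt{d/\log d}$.

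The need for exponential width is not specific to Gaussian inputs.

\begin{prop}\label{prop:white}
Let Assumption~\ref{ass:size} hold, and let $X$ be any input matrix in general position with $X^\top X=nI_d$. Let $y=\sigma(Xv)$ with $v$ uniform on the unit sphere. With high probability over $v$ and $\cC$, every interpolator in $\bar\cC$ satisfies $\|\theta\|^2\geq c\sqrt{d/D}$.
\end{prop}

\paragraph{Sketch of proof.} Call \emph{flat} an intersection of some hyperplanes $x_k^\perp$. We compare a random cell with a random flat in both directions. The projection of a fixed vector on a random cell is distributed as its projection on a random flat. Conversely, any choice of one point in each flat can be matched to distinct cells. The largest dimension among $m$ random flats is about $D$, so the best of $m$ cells behaves like a subspace of dimension $D$.

For (i), the first comparison is applied to an oscillating dual vector that correlates with the labels but with no neuron of the cone. For (ii), a moment computation modeled on lacunary Fourier series shows that any dual vector correlates with some neuron, in a constant fraction of the flats of dimension about $D$. The second comparison moves these neurons into the cone. The complete proofs are in Appendices~\ref{app:cells} and~\ref{app:norm}.\qed

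\section{Do the minimizers of most cones generalize?}\label{sec:gen}

A global minimum of $L_\lambda$ has $\|\theta\|^2\leq2$ and training error at most $2\lambda$. By the usual Rademacher bound \citep{neyshabur15,bach17}, its mean absolute test error is $O(\sqrt\lambda+\sqrt{d/n})$. It thus learns the teacher as soon as $n\gg d$ and $\lambda\to0$. A large norm does not in itself prevent the same for cone minimizers. It is in fact the \emph{upper} bound of Theorem~\ref{thm:norm} that rules it out.

\begin{thm}\label{thm:barrier}
Let Assumptions~\ref{ass:data} and~\ref{ass:size} hold. Fix an integer $q\geq2$ and suppose that $n\log^4n=o\big(D(d/D)^q\big)$. With high probability, for all $\lambda\geq0$ and all cone minimizers,
\[
\|f_{\hat\theta_\lambda}-f_\star\|_{L^2}^2\geq\sum_{l\geq q}\hat\sigma_l^2-o(1).
\]
\end{thm}

In particular, if $\log m\leq d^{1-\varepsilon}$ for a fixed $\varepsilon>0$, no polynomial sample size $n\geq2d$ makes the test error vanish. The next theorem shows that the threshold $D(d/D)^q$ has the right exponent.

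\begin{thm}\label{thm:limit}
Let Assumption~\ref{ass:data} hold with $n=d^{\kappa+o(1)}$ and $\log m=d^{\gamma+o(1)}$, where $\gamma\in(0,1)$. Suppose that
\[
q_\star=\frac{\kappa-\gamma}{1-\gamma}
\]
is larger than $3$ and is not an even integer, and let $q$ be the largest even integer below $q_\star$. Fix $\beta$ with $q<\beta<\min(q_\star,2q_\star-4)$ and let $\lambda=d^{-(1-\gamma)\beta/2}$. With high probability, every cone minimizer satisfies
\[
\|f_{\hat\theta_\lambda}-f_q\|_n=o(1)\qquad\text{and}\qquad
\E_{x\sim\cN(0,I_d)}\min\big(1,|f_{\hat\theta_\lambda}(x)-f_q(x)|\big)=o(1).
\]
The same holds if $\cC$ is the cone containing an independent standard Gaussian initialization.
\end{thm}

The cone minimizer thus converges in measure to the polynomial $f_q$. By Theorem~\ref{thm:barrier} applied with $q+2$, no choice of $\lambda$ gives an asymptotically smaller test error than that of $f_q$ in a uniform cone.

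As $\gamma\to0$, the degree $q_\star$ tends to $\kappa$, which is the kernel threshold of \citet{ghorbani21}. As $\gamma\to1$ with $\kappa>1$, it diverges and the whole teacher is learned. In between, width and samples can be exchanged at the rate
\[
n\,(\log m)^{q-1}= d^{q+o(1)}.
\]
For example, with $n=d^2$, the component of degree $4$ is learned when $\gamma>2/3$ and is not learned when $\gamma<2/3$.

\paragraph{Sketch of proof.} All neurons of a typical cone have correlation $O(\sqrt{D/d})$ with $v$. Producing the degree-$q$ component of the teacher then costs a squared norm $(d/D)^{q/2}$, while memorizing the labels costs only $\sqrt{n/D}$. Weight decay selects the cheaper option, which gives Theorem~\ref{thm:barrier}.

For Theorem~\ref{thm:limit}, we build $f_q$ at the first cost, by extrapolating from neurons with small prescribed correlations. A standard generalization bound does not apply, since each cell depends on the sample. We instead show that a random cell, after a small smoothing, has a controlled $\chi^2$ divergence from a direction independent of the data. The complete proofs are in Appendices~\ref{app:barrier} and~\ref{app:limit}.\qed

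\section{Conclusion}

Once $n/d>2$, the exponential overparametrization of \citet{boursier26} is not an artifact of asking for exact minimizers. It is needed for most cones to contain an interpolator of comparable norm, and $\log m$ determines which components of the teacher their minimizers learn.

These results describe the landscape. Gradient methods can leave their initial cone, and we make no claim on their limits. Our bounds do show that a method that reaches a nearly minimal norm at moderate width must end in a vanishing fraction of the cones. Two gaps remain: the logarithmic factors in Theorem~\ref{thm:norm}, and the range $q_\star\leq3$, where we prove only the lower bound of Theorem~\ref{thm:barrier}.

\appendix
\section*{Appendix}

\section{Geometry of a random cell}\label{app:cells}

In this section $X$ is any matrix in general position and Assumption~\ref{ass:size} holds. Let $\cS$ be the family of subsets of $[n]$ with at most $d-1$ elements. Pascal's rule gives $|\cS|=N-\binom{n-1}{d-1}$, so $N/2\leq|\cS|\leq N$. For $S\in\cS$, the flat $S^\perp=\{w\mid x_k^\top w=0\text{ for all }k\in S\}$ has dimension $d-|S|$.

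For a cell $K$, let $A_K$ be the diagonal $0/1$ matrix such that $\sigma(Xw)=A_KXw$ on $\bar K$. For $r\in\R^n$, define
\[
\cH(r)=\max_{i\in[m]}\ \max_{w\in\bar K_i,\ \|w\|\leq1}s_i\,r^\top\sigma(Xw).
\]
This is the support function of the convex hull of the compact convex sets $\{s_iA_{K_i}Xw\mid w\in\bar K_i,\|w\|\leq1\}$. We have $2\sum_i|a_i|\|w_i\|\leq\|\theta\|^2$, with equality after balancing the neurons. Hence, for $y'\in\R^n$ and $t>0$,
\begin{equation}\label{eq:dual}
\exists\,\theta\in\bar\cC:\ f_\theta(X)=y',\ \|\theta\|^2\leq2t
\quad\iff\quad r^\top y'\leq t\,\cH(r)\text{ for all }r\in\R^n.
\end{equation}

The first lemma is the general position case of results of \citet{klivans11} and \citet{kabluchko23}.

\begin{lem}\label{lem:proj}
For almost every $\xi\in\R^d$, there is a bijection $S\mapsto K_S$ from $\cS$ onto the cells $K$ with $\Pi_{\bar K}\xi\neq0$, such that $\Pi_{\bar K_S}\xi=\Pi_{S^\perp}\xi$. This vector is orthogonal to $x_k$ exactly when $k\in S$.
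\end{lem}

\begin{proof}
Let $w_S=\Pi_{S^\perp}\xi$ and write $\xi-w_S=\sum_{k\in S}b_kx_k$. For almost every $\xi$, all $b_k$ are non-zero and $x_k^\top w_S\neq0$ for $k\notin S$. Let $K_S$ have the sign of $x_k^\top w_S$ for $k\notin S$ and the sign of $-b_k$ for $k\in S$. It is non-empty because $(x_k)_{k\in S}$ are independent, and the KKT conditions give $\Pi_{\bar K_S}\xi=w_S$. Conversely, if $w=\Pi_{\bar K}\xi\neq0$, then $S=\{k\mid x_k^\top w=0\}$ belongs to $\cS$, and the same conditions force $w=w_S$ and $K=K_S$.
\end{proof}

\paragraph{Anchors.} Given a uniform cell $K$, draw an independent $\xi\sim\cN(0,I_d)$. Let $u\in\bar K$ be the normalization of $\Pi_{\bar K}\xi$ if this vector is non-zero, and of $\Pi_{\bar K}(-\xi)$ otherwise. Let $S=\{k\mid x_k^\top u=0\}$. We call $(S,u)$ the \emph{anchor} of $K$, and draw anchors independently for different neurons. By Lemma~\ref{lem:proj}, the law of $(S,u)$ given $X$ is at most twice the following \emph{reference law}: $S$ is uniform in $\cS$, and $u$ is uniform on the unit sphere of $S^\perp$. For Gaussian inputs, under the reference law and given $S$, the vector $u$ is uniform on the sphere of $\R^d$ and independent of $(x_k)_{k\notin S}$.

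\begin{lem}\label{lem:hall}
Let $\cS'\subseteq\cS$, and choose any non-zero $w_S\in S^\perp$ for each $S\in\cS'$. There are pairwise distinct cells $K(S)$, $S\in\cS'$, whose closures contain the respective points $w_S$.
\end{lem}

\begin{proof}
A family $\mathcal F\subseteq\{\pm1\}^n$ \emph{strongly shatters} $S$ if it contains a subcube whose free coordinates are $S$. It strongly shatters at most $|\mathcal F|$ sets \citep{bollobas95}. Indeed, split $\mathcal F$ into $\mathcal F_+,\mathcal F_-\subseteq\{\pm1\}^{n-1}$ by the last coordinate. If $n\in S$, then $\mathcal F_+\cap\mathcal F_-$ strongly shatters $S\setminus\{n\}$. Otherwise $\mathcal F_+\cup\mathcal F_-$ strongly shatters $S$. The bound follows by induction.

The inputs orthogonal to $w_S$ are linearly independent. The sign patterns of the cells whose closure contains $w_S$ therefore strongly shatter $S$. So for any $\cS''\subseteq\cS'$, at least $|\cS''|$ closed cells contain some $w_S$ with $S\in\cS''$. Hall's marriage theorem concludes.
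\end{proof}

\begin{lem}\label{lem:binom}
Let $\pi_j=\binom{n}{d-j}/N$ for $j\in[d]$.
\begin{enumerate}[(a)]
\item We have $\sum_{j>CD}\pi_j\leq m^{-3}$.
\item There is $j\geq cD/\Lambda$ such that $d-j\leq n/2$ and $\pi_j\geq m^{-1/2}/(2d)$. If $n\geq3d$, it also satisfies $j\leq1+\log(m)/\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\ell=\log m$, $a=(n-2d)_+$ and $i_0=\min(d-1,\lfloor n/2\rfloor)$. Then $a\leq n-2i_0\leq a+2$ and
\[
\max\big(1,\tfrac12(2d-n)_+\big)\leq d-i_0\leq1+\tfrac12(2d-n)_+ .
\]

(a) Let $F(i)=\sum_{l\leq i}\binom nl$. The ratio $\binom n{l-1}/\binom nl$ increases with $l$, so for $i\leq n/2$,
\[
\frac{F(i-1)}{F(i)}\leq\frac{i}{n-i+1}\leq e^{-(n-2i)/n}.
\]
For any integer $b\geq1$, this gives
\[
\sum_{j\geq d-i_0+b}\pi_j\leq\frac{F(i_0-b)}{F(i_0)}\leq e^{-b(a+b-1)/n}.
\]
Distinguishing whether $|n-2d|\geq\sqrt{n\ell}$ in \eqref{eq:D} shows that $D(a+D)\geq n\ell/4$. It remains to take $b=\lceil CD\rceil$.

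(b) Let $D_0\leq\sqrt{n\ell}$ be the second term of \eqref{eq:D}. Take $b=\lfloor c_1D_0/\Lambda\rfloor$ for a small constant $c_1$, so that $b\leq d/10$, and let $j=d-i_0+b$. The stated bounds on $j$ follow, using $D_0\leq3\ell$ when $n\geq3d$.

Since $\binom n{i_0}$ is the largest of the $d$ terms of $|\cS|$, we have $\pi_{d-i_0}\geq1/(2d)$. If $b\geq1$, then $i_0-b+1\geq d/3$ gives
\[
\log\frac{\pi_{d-i_0}}{\pi_j}\leq b\log\frac{n-i_0+b}{i_0-b+1}
\leq b\min\Big(\log\frac{3n}{d},\ \frac{12(a+b)}{d}\Big)\leq\frac{36\Lambda b(a+b)}{n}.
\]
The last step uses the first term of the minimum if $n\geq3d$, and the second otherwise. The right-hand side is at most $36c_1D_0(a+\sqrt{n\ell})/n\leq36c_1\ell\leq\ell/2$.
\end{proof}

\begin{lem}\label{lem:thin}
Fix a matrix $M_K\in\R^{d\times d}$ for each cell $K$, and let $\xi\sim\cN(0,I_d)$ be independent of $\cC$. With probability at least $1-4m^{-2}$,
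\[
|w^\top M_{K_i}\xi|\leq C\sqrt D\,\|M_{K_i}\|\,\|w\|\qquad\text{for all }i\in[m]\text{ and }w\in\bar K_i .
\]
\end{lem}

\begin{proof}
Consider the seminorm $p_K(z)=\max\{|w^\top z|:w\in\bar K,\|w\|\leq1\}$, which equals $\max(\|\Pi_{\bar K}z\|,\|\Pi_{\bar K}(-z)\|)$. Increasing the covariance of a centered Gaussian vector decreases the probability of any symmetric convex set \citep{anderson55}. So $p_K(M_K\xi)$ is stochastically dominated by $\|M_K\|p_K(\xi)$. For a uniform cell, Lemma~\ref{lem:proj} gives
\[
\bP\big(p_K(\xi)^2>t\big)\leq2\sum_{j=1}^d\pi_j\,\bP(\chi^2_j>t).
\]
For $t=CD$ this is at most $4m^{-3}$, by Lemma~\ref{lem:binom}(a) and $D\geq\frac12\log m$. A union bound over the neurons concludes.
\end{proof}

\section{Proof of Theorem~\ref{thm:norm} and Proposition~\ref{prop:white}}\label{app:norm}

For Gaussian inputs, we use throughout that $\|X\|\leq3\sqrt n$ with high probability.

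\subsection{Lower bound}

By rotation invariance, we may draw the teacher at random, independently of $X$ and $\cC$. Let $\omega=2\sqrt\Lambda$, let $v_0$ be uniform on the unit sphere, and let $g\sim\cN(0,I_d/d)$ be independent of it. Take
\[
v=\frac{v_0+g/\omega}{\|v_0+g/\omega\|},\qquad
\Psi=\operatorname{diag}\big(\sin(\omega x_k^\top v_0)\big),\qquad r=\Psi Xg .
\]
With high probability, $\|r\|\leq C\sqrt n$.

\paragraph{The vector $r$ correlates with the labels.} Let $Z,Z'$ be independent standard Gaussians and $\alpha=(1+\omega^{-2})^{-1/2}$. Integrating by parts in $Z'$, and then conditioning on $Z+Z'/\omega$, we get
\[
\E\big[\sin(\omega Z)Z'\sigma(Z+Z'/\omega)\big]
=\frac1\omega\E\big[\sin(\omega Z)\ind{Z+Z'/\omega>0}\big]
=\frac{e^{-\alpha^2/2}}{\omega}\E\big[\sin(\alpha\omega Z)\ind{Z>0}\big].
\]
This is at least $c/\omega^2$, because for $b>0$,
\[
\int_0^\infty\sin(bz)e^{-z^2/2}\,dz=\int_0^be^{(s^2-b^2)/2}\,ds\geq\frac{1-e^{-b^2}}{b}.
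\]
With high probability, $g$ is within $d^{-1/4}$ of a unit vector orthogonal to $v_0$. Given such $(v_0,g)$, the products $r_ky_k$ are independent, with bounded variance and mean at least $c/\omega^2-Cd^{-1/4}$. Since $\Lambda=O(\log d)$, Chebyshev's inequality gives $r^\top y\geq cn/\Lambda$ with high probability.

\paragraph{It correlates with no neuron of the cone.} For $w\in\bar K$ we have $r^\top\sigma(Xw)=w^\top M_Kg$, where $M_K=X^\top A_K\Psi X$ does not depend on $g$. If $(S,u)$ is the anchor of $K$, then
\[
\|M_K\|\leq\Big\|\sum_{k\in S}x_kx_k^\top\Big\|+\Big\|\sum_{k\notin S}Y_k\Big\|,\qquad
Y_k=\ind{x_k^\top u>0}\sin(\omega x_k^\top v_0)\,x_kx_k^\top .
\]
Under the reference law, each of the following three bounds fails with probability at most $e^{-cd}$. The first term is at most $9d$. We have $|u^\top v_0|\leq1/2$. Finally, given $(S,u,v_0)$, the $Y_k$ are independent and their quadratic forms at unit vectors are uniformly subexponential. By Bernstein's inequality on a $1/4$-net of the sphere, their sum is within $C\sqrt{nd}$ of its conditional mean.

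To bound this mean, write $x_k=Zu+x'$ with $x'\perp u$. Let $v_0'$ be the component of $v_0$ orthogonal to $u$, so $\|v_0'\|^2\geq3/4$. The expectations of $e^{\mathrm i\omega x'^\top v_0'}$ multiplied by $1$, $x'$ or $x'x'^\top$ all have norm at most $(1+\omega^2)e^{-3\omega^2/8}$. Hence $\|\E Y_k\|\leq Ce^{-\omega^2/4}\leq Cd/n$.

As $\log m\leq c_0d$, a union bound gives $\|M_{K_i}\|\leq C\sqrt{nd}$ for all $i$, with high probability. Lemma~\ref{lem:thin}, applied given $(X,v_0)$ with $\xi=\sqrt d\,g$, then yields $\cH(r)\leq C\sqrt{nD}$.

For any $\theta\in\bar\cC$, Equation~\eqref{eq:dual} now implies
\[
\frac{cn}{\Lambda}\leq r^\top y\leq\tfrac12\|\theta\|^2\cH(r)+\|r\|\sqrt{nL_0(\theta)}
\leq C\sqrt{nD}\,\|\theta\|^2+Cn\sqrt{L_0(\theta)} .
\]
This proves Theorem~\ref{thm:norm}(i).\qed

\begin{proof}[Proof of Proposition~\ref{prop:white}]
Write $v=\xi/\|\xi\|$ with $\xi\sim\cN(0,I_d)$, and take $r=X\xi$. Since $\|X^\top A_KX\|\leq n$, Lemma~\ref{lem:thin} gives $\cH(r)\leq Cn\sqrt D$. The map $v\mapsto\|\sigma(Xv)\|$ is $\sqrt n$-Lipschitz and has mean square $n/2$. By concentration on the sphere, $r^\top y=\|\xi\|\|y\|^2\geq cn\sqrt d$ with high probability. Equation~\eqref{eq:dual} concludes.
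\end{proof}

\subsection{Upper bound}

Let $\Theta_1,\dots,\Theta_n$ be independent and uniform on $[0,2\pi]$. For an even integer $p\geq2$, define the norm
\[
\sN(r)=\Big\|\sum_kr_k\cos\Theta_k\Big\|_{L^p}.
\]
It is invariant under sign changes, hence non-decreasing in each $|r_k|$, and $\|r\|\leq\sqrt2\,\sN(r)$. We need the following form of an inequality of \citet{ms90}:
\begin{equation}\label{eq:ms}
r^\top y'\leq4\,\sN(r)\max\big(\|y'\|_\infty,\|y'\|/\sqrt p\big).
\end{equation}
To check it, normalize the maximum to $1$ and let $R=\prod_k(1+y'_k\cos\Theta_k)\geq0$. Then $\E R=1$ and $\E R^2\leq e^{p/2}$, so $\|R\|_{L^{p/(p-1)}}\leq\sqrt e$ by interpolation. Since $\E[R\sum_kr_k\cos\Theta_k]=r^\top y'/2$, H\"older's inequality gives \eqref{eq:ms}.

\begin{lem}\label{lem:lacunary}
Let $I\subseteq[n]$ and $p\leq n$, with $n$ large. Let $(z_k)_{k\in I}$ be unit vectors in $\R^j$ such that $\|\sum_kb_kz_k\|^2\geq\|b\|^2/2$ whenever $b$ has at most $p$ non-zero entries. For $\xi\sim\cN(0,I_j)$ and any $r$ supported on $I$,
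\[
\Big\|\sum_{k\in I}r_k\sigma(z_k^\top\xi)\Big\|_{L^p}\geq\frac{c}{\log n}\,\sN(r).
\]
\end{lem}

\begin{proof}
Normalize $\sN(r)=1$ and let $\omega^2=16\log n$. Then
\begin{equation}\label{eq:theta}
\sum_{b\in\mathbb Z^I\setminus\{0\}}e^{-\omega^2\|b\|^2/4}\leq(1+3n^{-4})^n-1\leq6n^{-3}.
\end{equation}
Let $F=\sum_kr_k\sigma(z_k^\top\xi)$, $Q=\sum_kr_k\cos(\omega z_k^\top\xi)$ and $Q_0=\sum_kr_k\cos\Theta_k$. For $t\in\{p-1,p\}$, expand
\[
Q_0^t=\sum_{b\in\mathbb Z^I,\ \|b\|_1\leq t}c_t(b)\,e^{\mathrm i\,b^\top\Theta}.
\]
The coefficients are real and even in $b$, and $|c_t(b)|\leq\E|Q_0|^t\leq1$. The same expansion holds for $Q^t$, with $\Theta_k$ replaced by $\omega z_k^\top\xi$. By the hypothesis and \eqref{eq:theta},
\[
\E Q^p=\sum_bc_p(b)\,e^{-\omega^2\|\sum_kb_kz_k\|^2/2}\leq2 .
\]
Next, write
\[
\E[FQ^{p-1}]=\sum_{l\in I}\sum_b r_l\,c_{p-1}(b)\,\E\Big[\sigma(z_l^\top\xi)\,e^{\mathrm i\omega\sum_kb_kz_k^\top\xi}\Big].
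\]

Consider first a term where the vector $b'$, obtained from $b$ by setting $b_l$ to zero, is non-zero. The distance from $\sum_kb_kz_k$ to $\R z_l$ is at least $\|b'\|/\sqrt2$. Integrating over the component of $\xi$ orthogonal to $z_l$ bounds the modulus of the expectation by $e^{-\omega^2\|b'\|^2/4}$. Since $\|r\|_1\leq\sqrt{2n}$, these terms total at most $\sqrt{2n}\cdot2p\cdot6n^{-3}=O(n^{-3/2})$ in modulus.

In the remaining terms, $b=se_l$ for an integer $s$, where $e_l$ is the $l$-th basis vector. Each monomial of $c_{p-1}(se_l)$ has a positive coefficient, even degree in $r_k$ for $k\neq l$, and degree in $r_l$ of the same parity as $s$. As $p-1$ is odd, $c_{p-1}(se_l)=0$ for even $s$, and $r_lc_{p-1}(se_l)\geq0$ for odd $s$. The terms $\pm s$ sum to $2r_lc_{p-1}(se_l)\E[\sigma(Z)\cos(s\omega Z)]$. Integration by parts gives
\[
\E[\sigma(Z)\cos(\tau Z)]=-\frac{1}{\sqrt{2\pi}\,\tau^2}+O(\tau^{-4})\qquad\text{as }\tau\to\infty,
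\]
so all these contributions are non-positive. We keep only $s=\pm1$ and use $\sum_lr_lc_{p-1}(e_l)=\E Q_0^p=1$. This gives $\E[FQ^{p-1}]\leq-c/\omega^2$. By H\"older's inequality, $|\E[FQ^{p-1}]|\leq2\|F\|_{L^p}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}(ii)]
Take $j$ from Lemma~\ref{lem:binom}(b), and let $p$ be the largest even integer below $c_2j/\log n$, for a small constant $c_2$. Assumption~\ref{ass:size} ensures that $p\geq2$, hence $p\geq cD/(\Lambda\log n)$, and that $m\geq n^6$.

Fix $S$ of size $d-j$. Given $(x_k)_{k\in S}$, the vectors $\tilde x_k=\Pi_{S^\perp}x_k$, $k\notin S$, are independent standard Gaussians in dimension $j$. Call $S$ \emph{good} if
\[
\tfrac34j\|b\|^2\leq\Big\|\sum_{k\notin S}b_k\tilde x_k\Big\|^2\leq\tfrac54j\|b\|^2
\]
for all $b$ with at most $p$ non-zero entries. This restricted isometry property fails with probability at most $2e^{-cj}$ \citep{baraniuk08}. By Markov's inequality, with high probability at least $5/6$ of the sets $S$ are good. Fix such an $X$, with $\|X\|\leq3\sqrt n$.

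Let $\sN(r)=1$, and let $r^S$ be $r$ with the coordinates in $S$ set to zero. For good $S$, apply Lemma~\ref{lem:lacunary} to $z_k=\tilde x_k/\|\tilde x_k\|$ and the coefficients $r_k\|\tilde x_k\|$. Since $\E\|\xi\|^p\leq(2j)^{p/2}$ and $\|\tilde x_k\|^2\geq3j/4$, homogeneity gives a unit vector $w_S\in S^\perp$ with
\[
|r^\top\sigma(Xw_S)|\geq c\,\sN(r^S)/\log n .
\]
For uniform $S$ of size $d-j\leq n/2$, Jensen's inequality gives $\E\,\sN(r^S)\geq1/2$. As $\sN(r^S)\leq1$, at least a third of the sets satisfy $\sN(r^S)\geq1/4$. At least a sixth of the sets satisfy this and are good.

By Lemma~\ref{lem:hall}, a fraction at least $\pi_j/6$ of the closed cells therefore contain a unit vector $w$ with $|r^\top\sigma(Xw)|\geq c/\log n$. The output sign is the right one with probability $1/2$, so
\[
\bP\big(\cH(r)<c/\log n\mid X\big)\leq e^{-m\pi_j/12}\leq e^{-\sqrt m/(24d)}\leq e^{-n^2/24}.
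\]
Take a union bound over a $1/n$-net of the unit sphere of $\sN$, of size at most $(3n)^n$. Since $\cH$ is $3\sqrt{2n}$-Lipschitz for $\sN$, with high probability $\cH(r)\geq c\,\sN(r)/\log n$ for all $r$. Equations~\eqref{eq:dual} and~\eqref{eq:ms} give the bound for all $y'$. For the teacher labels, use $\|y\|\leq\sqrt n$ and $\|y\|_\infty\leq2\sqrt{\log n}$, which hold with high probability, and $D\leq3n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

Comparing $\hat\theta_\lambda$ with the interpolator of Theorem~\ref{thm:norm}(ii) gives $\|\hat\theta_\lambda\|^2\leq C\log^2(n)\sqrt{n/D}$ for all $\lambda\geq0$. By rotation invariance we may take $v=\xi/\|\xi\|$ with $\xi$ Gaussian. Lemma~\ref{lem:thin} with $M_K=I_d$ then shows that, with high probability, $|v^\top w|\leq C\sqrt{D/d}\,\|w\|$ on every $\bar K_i$.

For a unit vector $w$, we have $\langle\sigma_w,h_l(v^\top\cdot)\rangle_{L^2}=\hat\sigma_l(v^\top w)^l$. Hence, uniformly in $l\geq q$,
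\[
\big|\langle f_{\hat\theta_\lambda},h_l(v^\top\cdot)\rangle_{L^2}\big|
\leq|\hat\sigma_l|\cdot C\log^2(n)\sqrt{n/D}\,(D/d)^{q/2}=o(|\hat\sigma_l|).
\]
The corresponding coefficient of $f_\star$ is $\hat\sigma_l$. Bessel's inequality concludes.\qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We first treat a uniform cone. Since $q_\star>3$, we have $\kappa>1$, so Assumption~\ref{ass:size} holds and $D$ is of order $\log m$. Let $\Delta=d^{1-\gamma}$ and $B=1/\lambda=\Delta^{\beta/2}$. We will use
\begin{equation}\label{eq:scales}
\frac{d}{\log m}=\Delta^{1+o(1)},\qquad\frac{n}{\log m}=\Delta^{q_\star+o(1)},\qquad\frac nd=\Delta^{q_\star-1+o(1)} .
\end{equation}
Write $\hat f=f_{\hat\theta_\lambda}$. With high probability $L_\lambda(0)\leq1$, so $\|\hat\theta_\lambda\|^2\leq B$ and
\begin{equation}\label{eq:rep}
\hat f=\sum_{i=1}^m\alpha_i\sigma_{\bar w_i}\qquad\text{with unit vectors }\bar w_i\in\bar K_i\text{ and }\sum_i|\alpha_i|\leq B.
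\end{equation}

Let $\eta=1/(B\log d)$. Two vectors at angle $\vartheta$ are separated by $x_k^\perp$ with probability $\vartheta/\pi$, and these events form a class of VC dimension $O(d)$. By the $\varepsilon$-net theorem \citep{haussler87}, with high probability every cell has angular diameter at most $Cd\log(n)/n$. By \eqref{eq:scales}, this is less than $\eta$.

\subsection{The cone contains a cheap approximation of \texorpdfstring{$f_q$}{fq}}

\begin{lem}\label{lem:approx}
With high probability, some $\theta\in\bar\cC$ satisfies $\|\theta\|^2\leq\Delta^{q/2+o(1)}$ and $\|f_\theta-f_q\|_n=o(1)$.
\end{lem}

\begin{proof}
Take $j$ from Lemma~\ref{lem:binom}(b), so that $j=d^{\gamma+o(1)}$ and $j=o(\log m)$. Let $t_l=\frac{l}{4q}\sqrt{j/d}$ for $0\leq l\leq q$. Let $b_0,\dots,b_q$ be the Lagrange coefficients such that $\sum_lb_lP(t_l)=P(1)$ for all polynomials $P$ of degree at most $q$. Then
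\[
B_0:=\sum_l|b_l|\leq C(d/j)^{q/2}=\Delta^{q/2+o(1)} .
\]
For a subspace $E$ with $\|\Pi_Ev\|>t$ and $\dim E\geq2$, let $\nu^E_t$ be the uniform law on $\{w\in E\mid\|w\|=1,\ v^\top w=t\}$. Let $G^E_t=\E_{w\sim\nu_t^E}\,\sigma_w$, and write $G_t$ when $E=\R^d$.

Let $U_a$ be $\sqrt a$ times a coordinate of a uniform unit vector of $\R^a$, and let $U_\infty$ be a standard Gaussian. Define $\Gamma_a(s,\tau)=\E\,\sigma(s+\tau U_a)$, which is positively homogeneous and $1$-Lipschitz in each argument. If $E$ has codimension $k$ and $v_E=\Pi_Ev$, then
\begin{equation}\label{eq:GE}
G_t^E(x)=\Gamma_{d-k-1}\Big(\frac{t\,v_E^\top x}{\|v_E\|^2},\ \sqrt{1-\frac{t^2}{\|v_E\|^2}}\;R_E\Big),\qquad
R_E=\frac{\|\Pi_{E\cap v^\perp}x\|}{\sqrt{d-k-1}} .
\end{equation}
We write $R$ for $R_{\R^d}$.

\emph{Step 1: extrapolation.} We claim that $\|\sum_lb_lG_{t_l}-f_q\|_{L^2}\to0$. The second derivative of $\Gamma_a(\cdot,1)$ is the density $\varphi_a(s)\propto(1-s^2/a)_+^{(a-3)/2}$ of $U_a$. This density and each of its derivatives converge uniformly to the Gaussian ones as $a\to\infty$. Let $z=v^\top x$. For $t\leq1/2$ and $l\leq q$, it follows that $\partial_t^lG_t(x)$ is bounded by a fixed polynomial in $|z|$, $R$ and $1/R$. As $d\to\infty$, $t\to0$ and $R\to1$, it converges locally uniformly in $z$ to
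\[
\partial_t^l\,\Gamma_\infty\big(tz,\sqrt{1-t^2}\big)\Big|_{t=0}=l!\,\hat\sigma_lh_l(z),
\]
where the equality is Mehler's formula. Now $R\to1$ in probability, and all fixed moments of $R$ and $1/R$ stay bounded. The convergence thus holds in $L^2$, uniformly in $t\in[0,t_q]$. Newton's formula reads
\[
\sum_lb_lG_{t_l}=\sum_{l\leq q}G[t_0,\dots,t_l]\prod_{i<l}(1-t_i),
\]
where the divided difference $G[t_0,\dots,t_l]$ is an average of $\partial_t^lG_t/l!$ over $[0,t_q]$. The claim follows. These functions do not depend on the data, so the convergence also holds in probability for $\|\cdot\|_n$.

\emph{Step 2: stability in $E$.} We claim that for a uniform subspace $E$ of codimension $k\leq d/2$, and $0\leq t\leq t_q$,
\begin{equation}\label{eq:stab}
\E\big[\|G_t^E-G_t\|_{L^2}^2\,\ind{\|v_E\|\geq1/2}\big]\leq Cjk/d^2 .
\end{equation}
The case $k=0$ is trivial, so let $k\geq1$. We compare the ingredients of \eqref{eq:GE} in turn.

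First, $\|v_E/\|v_E\|^2-v\|^2=\|v_E\|^{-2}-1\leq4(1-\|v_E\|^2)$, and the last expression has mean $4k/d$. The first argument and the square root therefore contribute $Ct^2k/d\leq Cjk/d^2$.

Second, $R^2-R_E^2=\frac{k}{d-1}(\chi_k^2/k-R_E^2)$ has $L^4$ norm at most $C\sqrt k/d$. Hence $\E(R-R_E)^2\leq Ck/d^2$.

Third, $|\Gamma_a(s,\tau)-\Gamma_\infty(s,\tau)|\leq C\tau/a$, which contributes $C/d^2$. To see this, note that $\Gamma_\infty(s,1)=\E\,\Gamma_a(s,\chi)$ with $\chi=\sqrt{\chi_a^2/a}$, and that $\E(\chi-1)^2=2(1-\E\chi)\leq2/a$. Then expand at $\tau=1$, using $|\partial_\tau\Gamma_a|\leq1$ and $0\leq\partial_\tau^2\Gamma_a=s^2\tau^{-3}\varphi_a(s/\tau)\leq C/\tau$. This proves \eqref{eq:stab}.

\emph{Step 3: averaging over flats.} Fix $t\in\{t_0,\dots,t_q\}$. For each $S$ of size $d-j$, independently given $X$, draw $w_S\sim\nu_t^{S^\perp}$ if $\|\Pi_{S^\perp}v\|\geq\frac12\sqrt{j/d}$. Otherwise, which has probability at most $e^{-cj}$, draw $w_S$ uniformly on the unit sphere of $S^\perp$. Let $F_t$ be the average of $\sigma_{w_S}$ over all these $S$, and $F_t'$ the average over those not containing $1$. Then $F_t'$ is independent of $x_1$, and $F_t(x_1)=(1-\frac{d-j}{n})F_t'(x_1)$. By exchangeability,
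\[
\E\|F_t-G_t\|_n^2\leq2\,\E\|F_t'-G_t\|_{L^2}^2+2(d/n)^2 .
\]

Expand the square as an average over pairs $S,S'$, and let $k=|S\cap S'|$ and $E=(S\cap S')^\perp$. The pairs with $k>d/2$, which include $S=S'$, have proportion at most $2^d(2d/n)^{d/2}\leq e^{-d}$. For the other pairs, $\|v_E\|\geq1/2$ except with probability $e^{-cd}$. Given the inputs indexed by $S\cap S'$, the vectors $w_S$ and $w_{S'}$ are independent and identically distributed. Their construction is invariant under the orthogonal maps of $E$ that fix $v_E$. Conditionally on the first case of the construction, each thus has law $\nu_t^E$. The average of $k$ is at most $2d^2/n$, so \eqref{eq:stab} gives
\[
\E\|F_t-G_t\|_n^2\leq C\big(j/n+(d/n)^2+e^{-cj}\big)=o(B_0^{-2}).
\]
The last equality uses \eqref{eq:scales} and $q/2+1\leq q<q_\star$.

\emph{Step 4: moving to the cone.} Split the neurons into $q+1$ groups of nearly equal size. For each $l$, Lemma~\ref{lem:hall} assigns distinct cells $K(S)$ to the points $w_S$ built for $t=t_l$. In group $l$, keep the neurons whose output sign is that of $b_l$ and whose cell is some $K(S)$. Each is kept with probability $\pi_j/2$, so with high probability their number $m_l$ is at least $m^{1/3}$. Given the data, the points $w_S$ and $m_l$, the corresponding sets $S$ are independent and uniform.

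Let each kept neuron compute $(b_l/m_l)\sigma_{w_S}$ with balanced weights, and set the others to zero. The resulting $\theta\in\bar\cC$ has $\|\theta\|^2=2B_0$. The conditional mean of $\|f_\theta-\sum_lb_lF_{t_l}\|_n^2$ is at most $CB_0^2m^{-1/3}=o(1)$. Steps 1 and 3 conclude.
\end{proof}

\subsection{The minimizer agrees with \texorpdfstring{$f_q$}{fq} on the sample}

Let $g=f_\star-f_q$. We first show that $\langle\hat f,g\rangle_n=o(1)$. Let $\tilde g(x)=g(x)\ind{|v^\top x|\leq\log n}$. Then $|\tilde g|\leq C\log^qn$ and $\|g-\tilde g\|_{L^2}\leq1/n$. With high probability, $g=\tilde g$ on the sample.

Let $(S,u)$ follow the reference law. Given $(S,u)$, the terms $\sigma_u(x_k)\tilde g(x_k)$ vanish for $k\in S$. The others are independent and subgaussian with constant $C\log^qn$. Since $g$ has only Hermite components of degree at least $q+2$, their mean is at most $|u^\top v|^{q+2}+1/n$ in absolute value. Moreover $u$ is uniform on the sphere. Except with probability $Cm^{-2}$, we therefore have
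\[
|\langle\sigma_u,\tilde g\rangle_n|\leq C\Big(\frac{\log m}{d}\Big)^{(q+2)/2}+C\log^q(n)\sqrt{\frac{\log m}{n}}=o(1/B),
\]
by \eqref{eq:scales} and $\beta<q_\star<q+2$. With high probability this holds for the anchors $u_1,\dots,u_m$ of all neurons. As $\|\bar w_i-u_i\|\leq\eta=o(1/B)$, Equation~\eqref{eq:rep} gives $\langle\hat f,g\rangle_n=o(1)$.

We also have $\langle f_q,g\rangle_n=o(1)$ by the law of large numbers. Hence
\[
L_0(\hat\theta_\lambda)=\|\hat f-f_q\|_n^2+\|g\|_n^2+o(1).
\]
On the other hand, Lemma~\ref{lem:approx} and $\beta>q$ give $L_\lambda(\hat\theta_\lambda)\leq\|g\|_n^2+o(1)$. Therefore $\|\hat f-f_q\|_n=o(1)$.

\subsection{From the sample to the population}

Let $\nu$ be the uniform law on the unit sphere, and let $\operatorname{cap}(u)$ be the set of unit vectors within distance $\eta$ of $u$. Draw $\tilde u_i$ uniformly in $\operatorname{cap}(u_i)$. Given $X$, the $\tilde u_i$ are independent. Their density with respect to $\nu$ is at most $2\phi$, where $\phi$ is the density obtained in the same way from the reference law.

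\begin{lem}\label{lem:chi}
We have $\E\|\phi\|^2_{L^2(\nu)}\leq(6/\eta)\exp\big(3d^2/(n\eta)\big)$.
\end{lem}

\begin{proof}
Let $(S,u)$ and $(S',u')$ be two draws from the reference law, independent given $X$. Then $\E\|\phi\|^2_{L^2(\nu)}=\E\,\mathsf k(u^\top u')$, where
\[
\mathsf k(u^\top u')=\frac{\nu(\operatorname{cap}(u)\cap\operatorname{cap}(u'))}{\nu(\operatorname{cap}(u))^2}.
\]
Let $\zeta=\eta/3$. The sphere is covered by $\zeta^{-d}$ caps, so $\mathsf k\leq\zeta^{-d}$. Let $\psi_a(t)\propto(1-t^2)^{(a-3)/2}$ be the density of a coordinate of a uniform unit vector of $\R^a$. By Fubini's theorem, $\int\mathsf k\,\psi_d=1$.

Fix $S,S'$ and let $k=|S\cap S'|$. Given the inputs indexed by $S\cap S'$, the vectors $u,u'$ are independent and uniform on the unit sphere of a space of dimension $d-k$. Suppose $k\leq d-2$. Then $t=u^\top u'$ has density $\psi_{d-k}\leq(1-t^2)^{-k/2}\psi_d$, because the normalizing constant increases with the dimension. The region $1-t^2\geq\zeta^2$ thus contributes at most $\zeta^{-k}$ to $\E\,\mathsf k(t)$.

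The variable $1-t^2$ has law $\mathrm{Beta}(\frac{d-k-1}{2},\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-k-1}{2},1)$. So the region $1-t^2<\zeta^2$ has probability at most $\zeta^{d-k-1}$. In total $\E\,\mathsf k(t)\leq2\zeta^{-k-1}$, and this bound is trivial for $k=d-1$. Finally,
\[
\E\big[\zeta^{-k}\mid S\big]\leq\sum_{T\subseteq S}\zeta^{-|T|}\,\bP(T\subseteq S')\leq\Big(1+\frac{d}{n\zeta}\Big)^d\leq\exp\Big(\frac{3d^2}{n\eta}\Big).\qedhere
\]
\end{proof}

By \eqref{eq:scales} and $\beta<2q_\star-4$, we have $d^2/(n\eta)=\Delta^{2+\beta/2-q_\star+o(1)}\log m=o(\log m)$. Hence $\|\phi\|_{L^2(\nu)}\leq m$ with high probability.

Replacing each $\bar w_i$ by $\tilde u_i$ in \eqref{eq:rep} changes $\hat f$ by $O(B\eta)=o(1)$, both in $L^2$ and in $\|\cdot\|_n$. We then apply Maurey's sampling argument. Draw $T=\lceil B^2\log d\rceil$ independent terms, choosing index $i$ with probability $|\alpha_i|/B$ and the zero function otherwise. The mean square error in both norms is $O(B^2/T)=o(1)$. So $\hat f$ is within $o(1)$, in both norms, of a function of the form
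\[
f'=\frac BT\sum_{t=1}^T\epsilon_t\,\sigma_{\tilde u_{i_t}},\qquad i_t\in[m],\quad\epsilon_t\in\{-1,0,1\}.
\]

Fix one of the $(3m)^T$ choices of $(i_t,\epsilon_t)_{t\in[T]}$. Consider the event that the empirical and population means of $\min(1,|f'-f_q|)$ differ by more than $1/\log d$. If the $\tilde u_i$ had law $\nu$ and were independent of $X$, Hoeffding's inequality would bound its probability by $2e^{-2n/\log^2d}$. The event involves at most $T$ of the $\tilde u_i$. By the Cauchy--Schwarz inequality, its true probability, intersected with $\{\|\phi\|_{L^2(\nu)}\leq m\}$, is at most $\sqrt2\,(2m)^Te^{-n/\log^2d}$.

Since $\beta<q_\star$, we have $T\log m=o(n/\log^2d)$. With high probability, none of these events occurs. For every cone minimizer, we then have
\[
\E_x\min\big(1,|\hat f(x)-f_q(x)|\big)\leq\|\hat f-f_q\|_n+o(1)=o(1).
\]

\subsection{Gaussian initialization}

In this case, let $u_i\in K_i$ be the initial direction of neuron $i$. These directions are independent, uniform, and independent of $X$. The last two subsections apply unchanged, with $S=\emptyset$ and $\phi=1$.

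In Lemma~\ref{lem:approx}, keep Step 1 and replace the other steps as follows. In group $l$, keep the neurons with the sign of $b_l$ and with $|v^\top u_i-t_l|\leq1/n$. Each is kept with probability at least $ce^{-j}/n\geq m^{-1/2}$. For a kept neuron, the conditional mean of $\sigma_{u_i}$ is within $C/n=o(1/B_0)$ of $G_{t_l}$ in $L^2$. Averaging as in Step 4 gives a network independent of $X$, with $\|\theta\|^2=2B_0$, that is within $o(1)$ of $f_q$ in $L^2$ with high probability. By Markov's inequality the same holds in $\|\cdot\|_n$. This completes the proof of Theorem~\ref{thm:limit}.\qed

\end{document}
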